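\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\CRIT}{\mathrm{Crit}}
\newcommand{\DIST}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\mathrm{tr}}
\numberwithin{equation}{section}

\title{Leading terms that force avoidance of non-strict saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Achour, Hryniewicz and Westdickenberg showed by blow-up that the leading Taylor term $P$ of a smooth function at a degenerate critical point can guarantee that almost no gradient trajectory converges to that point. We determine all homogeneous polynomials $P$ with this property. The flow of $P$ itself must avoid the origin, and along each component of the set of singular directions of $P$ the Hessian must have a spectral gap with negative trace below it. For every other $P$ we decide whether higher order terms can create a basin of polynomial size, or only an exponentially small one. As a consequence, the tameness assumption in the theorem of these authors can be dropped in dimension at most three and in no higher dimension. We also work out the classification at the origin of a linear neural network.
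\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

One negative eigenvalue of the Hessian prevents almost every gradient trajectory from converging to a critical point, whatever the rest of the Taylor expansion may be. This is the basis of the usual guarantees for randomly initialized gradient methods; see for instance~\cite{PP}. When the Hessian vanishes, as it does at the origin of a deep network, the natural substitute is the first non-zero Taylor term. A sufficient condition on this term was found in~\cite{AHW}. Here we find the exact one.

\subsection{Basic definitions and statement of main problem}

Let $d,k\geq2$ and let $P:\R^d\to\R$ be a non-zero homogeneous polynomial of degree $k$. A \textbf{realization} of $P$ consists of a smooth Riemannian manifold $(M,g)$, a smooth function $f:M\to\R$ and a point $x_0\in M$ such that
\[
f(\exp v)=f(x_0)+P(v)+O(|v|^{k+1})
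\]
for some linear isometry $T_{x_0}M\simeq\R^d$. We call $P$ the \textbf{leading term} of $f$ at $x_0$. Open subsets of $\R^d$ carry the Euclidean metric unless stated otherwise.

By gradient flow we mean the flow of $-\nabla f$. The stable set $W^s(x_0)$ consists of the points whose trajectories converge to $x_0$. A point is \textbf{trapped} in a set $U$ if its trajectory exists and lies in $U$ for all $t\geq0$. The open ball of radius $R$ about $x_0$ is $B_R$. We say that $P$ \textbf{forces avoidance} if $W^s(x_0)$ has zero measure in every realization of $P$.

\bigskip
\noindent\textbf{Leading Term Problem.} Which homogeneous polynomials force avoidance?
\bigskip

Let $p=P|_{\Sph}$. In~\cite{AHW} a saddle point is called \textbf{weakly strict} if every critical point of $p$ in $\{p\geq0\}$ has positive Morse index, and \textbf{tamed} if in addition $\CRIT(p)$ is finite. It is proved there that leading terms of tamed weakly strict saddle points force avoidance. The paragraph preceding \cite[Conjecture~1.7]{AHW} conjectures that tameness is superfluous for this, while the numbered conjecture concerns real-analytic functions.

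In the opposite direction, Szafraniec~\cite{Sz}, following Moussu~\cite{Mo}, gives conditions under which the stable set of a real-analytic function has interior points. For real-analytic data the direction of a trajectory tending to $x_0$ has a limit, by the theorem of Kurdyka, Mostowski and Parusi\'nski~\cite{KMP}. For smooth functions it need not~\cite{Gr}. Trajectories without a limit direction will turn out to decide the problem.

\subsection{Main results}

Write $H=\nabla^2P$. If $u\in\CRIT(p)$, then by homogeneity
\begin{equation}\label{hess}
H(u)u=k(k-1)p(u)u,\qquad \nabla^2p(u)=H(u)|_{u^\perp}-kp(u)I.
\end{equation}
The set of \textbf{singular directions} is
\[
Z=\{u\in\Sph:\nabla P(u)=0\}=\CRIT(p)\cap p^{-1}(0).
\]
For $u\in Z$ let $\mu_1(u)\leq\dots\leq\mu_{d-1}(u)$ be the eigenvalues of $\nabla^2p(u)$, and set $\mu_d=+\infty$.

\begin{definition}
A connected component $K$ of $Z$ is \textbf{dilating} if there exists $m\in\{1,\dots,d-1\}$ such that
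\begin{equation}\label{dil}
\mu_m<\mu_{m+1}\quad\text{and}\quad\mu_1+\dots+\mu_m<0\qquad\text{everywhere on }K.
\end{equation}
\end{definition}

Some of the eigenvalues in the sum may be positive. The linearized flow only has to expand volume in a dominant family of $m$-planes. We consider three conditions on $P$.
\begin{itemize}
\item[(A)] For the gradient flow of $P$ itself, $W^s(0)$ has zero measure.
\item[(B)] $\mu_1<0$ on $Z$.
\item[(C)] Every connected component of $Z$ is dilating.
\end{itemize}
Clearly (C) implies (B).

\begin{remark}\label{rmk}
The following observations will be used repeatedly.
\begin{itemize}
\item[(i)] If the Morse index of $p$ is a positive constant on $K$, then $K$ is dilating. Take $m$ to be this index.
\item[(ii)] If $K$ is not a point, then $0$ is an eigenvalue of $\nabla^2p$ everywhere on $K$, since non-degenerate critical points are isolated.
\item[(iii)] Suppose the eigenvalues along a path in $K$ are listed as continuous functions. If $\mu_m<\mu_{m+1}$ on $K$ for some $m\leq d-2$, then these functions split into a non-empty lower group and a non-empty upper group that never meet.
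\item[(iv)] Weak strictness implies (B), and also (A). Indeed, a trajectory of $-\nabla P$ tending to $0$ projects to a reparametrized trajectory of $-\nabla p$ in $\{p\geq0\}$. This converges~\cite{Lo} to a critical point of positive index, and Lemma~\ref{lemA1} applies. By (i), tameness then gives (C).
\end{itemize}
\end{remark}

The Leading Term Problem has the following answer.

\begin{theorem}\label{main}
$P$ forces avoidance if and only if it satisfies \textup{(A)} and \textup{(C)}.
\end{theorem}

We obtain it from three more precise statements.

\begin{theorem}\label{thm_null}
Assume \textup{(A)} and \textup{(C)}. In every realization of $P$, the set of points trapped in $B_R$ has zero measure when $R$ is small.
\end{theorem}

\begin{theorem}\label{thm_trap}
Assume that \textup{(B)} holds and \textup{(C)} fails. Then $k\geq3$, and there is a smooth function $f$ on a ball about $0\in\R^d$ with the following properties.
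\begin{itemize}
\item[(a)] $f-P-\frac12|\nabla P|^2$ vanishes to infinite order at $0$. In particular $P$ is the leading term of $f$.
\item[(b)] $W^s(0)$ has non-empty interior.
\item[(c)] The origin is a saddle point, and it is the only critical point of $f$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm_size}
If \textup{(A)} and \textup{(B)} hold, then for every realization there are $C,c>0$ such that
\[
\vol\big(W^s(x_0)\cap B_R\big)\leq Ce^{-c/R}\qquad\text{for all small }R.
\]
If \textup{(A)} or \textup{(B)} fails, then there is a polynomial on $\R^d$ with leading term $P$ for which $\vol(W^s(0)\cap B_R)\geq cR^{2d-1}$ for some $c>0$ and all small $R$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Under (A) and (C), a point of $W^s(x_0)$ enters the null set of Theorem~\ref{thm_null} at some integer time. Since the flow maps are local diffeomorphisms, $W^s(x_0)$ is null. Conversely, if $P$ forces avoidance, then (A) and (B) hold by Theorem~\ref{thm_size}, and then (C) holds by Theorem~\ref{thm_trap}.
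\end{proof}

Thus leading terms fall into three classes: the basin is always null, or it can have interior but is always exponentially small, or it can have polynomial size. We do not claim that the rate $e^{-c/R}$ is optimal. By the covering argument in the proof of \cite[Theorem~1.3]{AHW}, Theorem~\ref{thm_null} also shows that almost no trajectory converges to any critical point satisfying (A) and (C), even if there are uncountably many of them.

\begin{corollary}\label{cor}
For $d\leq3$, the leading term of every weakly strict saddle point satisfies \textup{(A)} and \textup{(C)}. For every $d\geq4$ there is a smooth function on a ball in $\R^d$ whose only critical point $0$ is a weakly strict saddle point attracting a non-empty open set. Moreover, its Hessian at every point $\xi$ has an eigenvalue $\leq-|\xi|^2/4$.
\end{corollary}

\begin{proof}
If $d\leq3$, then by Remark~\ref{rmk}(ii) the index equals $1$ on every component of $Z$ that is not a point. Apply Remark~\ref{rmk}(i) and (iv).

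For $d\geq4$ write $\xi=(x,y,v,w)\in\R\times\R^{d-3}\times\R\times\R$ and take
\[
P=(2x^2-3|y|^2)v^2+(|y|^2-x^2)w^2-v^4-w^4 .
\]
Then $2P_{vv}+5P_{ww}\leq-2|\xi|^2$, so $H(\xi)$ has an eigenvalue $\leq-\frac27|\xi|^2$. By~\eqref{hess}, every critical point of $p$ in $\{p\geq0\}$ has positive index.

The sphere $\{v=w=0\}$ lies in $Z$. Along an arc in it with $|y|^2=t\in[0,1]$, the eigenvalues of $\nabla^2p$ are $4-10t$, $4t-2$, and $0$ with multiplicity $d-3$. The first two both cross $0$, so Remark~\ref{rmk}(iii) excludes $m\leq d-2$ in~\eqref{dil}. The trace is positive at $t=0$, which excludes $m=d-1$. Apply Theorem~\ref{thm_trap} and shrink the ball.
\end{proof}

So the conjectured extension of \cite[Theorems~1.3, 1.5 and Corollary~1.4]{AHW} holds precisely for $d\leq3$. The examples cannot be real-analytic; see Remark~\ref{rmk_an}.

In the proof of Theorem~\ref{thm_trap}, a flat term makes the direction of a trajectory run slowly around a loop in $Z$. At each moment some transverse direction is expanding. But the directions exchange roles along the loop, and each of them contracts on average. Steering a trajectory by a flat function goes back to the ``Mexican hat'' examples; see~\cite{PdM,Gr}. The idea that a missing spectral gap allows one to permute directions, so that only volume expansion can rule out attraction, comes from the work of Bonatti, D\'{\i}az and Pujals~\cite{BDP} on $C^1$ perturbations of diffeomorphisms. Here the perturbation has to be a $C^\infty$ gradient with prescribed leading term.

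\subsection{Linear neural networks}

Let $N\geq2$ and consider the loss
\[
f(W_1,\dots,W_N)=\tfrac12\|W_N\cdots W_1X-Y\|^2,\qquad W_i\in\R^{d_{i+1}\times d_i},
\]
with $A:=XY^T\neq0$. Its leading term at the origin is $P=-\tr(W_N\cdots W_1A)$. The loss itself avoids the origin, because $\|W_1\|^2-\|W_2\|^2$ is conserved~\cite{DHL}. We can now say when this survives all higher order changes of the loss. Below, an invertible matrix is understood to be square.

\begin{proposition}\label{lnn}
The following holds.
\begin{itemize}
\item[(a)] $P$ forces avoidance if $N=2$, or if $N=3$, $A$ is invertible and at most one of $d_1,d_2,d_3$ exceeds $1$.
\item[(b)] If $N=3$, $A$ is invertible and at least two of $d_1,d_2,d_3$ exceed $1$, then the origin is weakly strict, but $P$ does not force avoidance.
\item[(c)] In all other cases \textup{(B)} fails, so $P$ does not force avoidance.
\end{itemize}
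\end{proposition}

Part (c) corrects \cite[Proposition~1.8 and Corollary~1.9]{AHW}, according to which the origin is always weakly strict. The proof given there uses a lemma that requires $\nabla^2p\neq0$. This fails for $P=-x_1x_2x_3x_4$ at $(1,0,0,0)$.

\begin{proof}
As observed in~\cite{AHW}, $\tr\,H=0$. By~\eqref{hess}, $\tr\,\nabla^2p=-k(k+d-2)p$ on $\CRIT(p)$. Also $H(u)=0$ implies $u\in Z$. Hence weak strictness and (B) are both equivalent to $H$ having no zero on $\Sph$.

If $N=2$, then $H$ is a non-zero constant and Remark~\ref{rmk}(i) applies. If $N\geq4$, then $H$ vanishes wherever only one layer is non-zero. If $N=3$, the three mixed blocks of $H$ vanish exactly when $W_1A$, $W_2$ and $AW_3$ do, respectively. So $H$ has no zero on $\Sph$ exactly when $A$ is invertible. Assume this from now on.

If at most one of $d_1,d_2,d_3$ exceeds $1$, then one layer is a scalar $a$, and $P=aQ(y)$ for a non-degenerate indefinite quadratic form $Q$ in the other layers. Then $Z$ consists of the two points with $y=0$ and of the set $\{a=0,\,Q=0\}$, where the index is $1$. Thus (C) holds.

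Otherwise one of $W_1A$, $W_2$, $AW_3$ has at least two rows and two columns. Let it equal $\mathrm{diag}(1,t,0,\dots)$, $t\in[0,1]$, and let the other two layers vanish. After normalization this is a path in $Z$. Up to a common positive factor, the eigenvalues along it are $\pm c_i$, $\pm tc_i$ and zeros. Here the $c_i$ are the singular values of $A$ if the chosen layer is $W_2$, and equal $1$ otherwise. With $c=\max c_i$, the functions $-tc$ and $tc$ meet at $t=0$, and are the smallest and the largest eigenvalue at $t=1$. By Remark~\ref{rmk}(iii), only $m=d-1$ is possible in~\eqref{dil}. The trace is zero, so (C) fails.
\end{proof}

\section{Proof of Theorem~\ref{thm_null}}

Fix a realization with $f(x_0)=0$. The letters $C,c$ denote positive constants that may change from line to line. We use two classical facts. A semialgebraic set has finitely many components, and any two points of a component are joined by a continuous semialgebraic path~\cite{BCR}. A real-analytic function $F$ satisfies the \L{}ojasiewicz inequality $|F-F(x_*)|^\theta\leq C|\nabla F|$ near any point $x_*$, for some $\theta\in(0,1)$~\cite{Lo}. In particular $\CRIT(p)$ has finitely many components, and $p$ is constant on each.

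\subsection{The blow-up construction}

We follow \cite[Section~2.2]{AHW}. In normal coordinates on $B_\rho$, Taylor's theorem gives
\begin{equation}\label{taylor}
\nabla f(ru)=r^{k-1}\big(\nabla P(u)+rG(r,u)\big)
\end{equation}
with $G$ smooth on $(-\rho,\rho)\times\Sph$. Hence, in polar coordinates $x=ru$, the vector field $V=-|x|^{2-k}\nabla f$ extends smoothly to $(-\rho,\rho)\times\Sph$ and reads
\begin{equation}\label{blow}
\dot r=-r\big(kp(u)+O(r)\big),\qquad \dot u=-\nabla p(u)+O(r).
\end{equation}
For $u_*\in\CRIT(p)$, the linearization at $(0,u_*)$ is block triangular with diagonal blocks $-kp(u_*)$ and $-\nabla^2p(u_*)$. A gradient trajectory that stays in $B_R\setminus\{0\}$, $R<\rho$, is a reparametrization of a trajectory of $V$ defined for all $t\geq0$. In the rest of this section, trajectories are those of $V$.

\subsection{Controlling trajectories}

Part (a) below quantifies an argument of Thom, Martinet and Kuiper, for which see \cite[Section~2]{KMP}. Part (b) is essentially \cite[Lemma~2.4]{AHW}.

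\begin{lemma}\label{lem_u}
Let $u(t)$ be a $C^1$ curve in $\Sph$ with $|\dot u+\nabla p(u)|\leq\eta(t)$, where $\eta$ is positive, $C^1$ and non-increasing.
\begin{itemize}
\item[(a)] The length of $u|_{[0,T]}$ is at most $C\big(1+\int_0^T\eta\big)$, where $C$ depends only on $p$.
\item[(b)] For each $\epsilon>0$ there is $\eta_0>0$ such that, if $u$ is defined on $[0,\infty)$ and $\eta\leq\eta_0$, then $\DIST(u(t),\CRIT(p))<\epsilon$ for all large $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By the \L{}ojasiewicz inequality and compactness, $D\circ p\leq|\nabla p|$ on $\Sph$, where $D(y)=c\,\DIST(y,p(\CRIT(p)))^\theta$ and $\theta\in(0,1)$. Since $1/D$ is locally integrable,
\[
\Psi(t)=-\int_{p(u(t))}^{\max p}\frac{dy}{D(y)+\eta(t)}
\]
is bounded in terms of $p$ alone. With $a=|\nabla p(u(t))|$ we have
\[
\dot\Psi\leq\frac{a(\eta-a)}{D(p(u))+\eta}\leq-\frac a3+3\eta .
\]
Indeed, the fraction is at most $-a/3$ if $a\geq2\eta$, and at most $a$ otherwise. Integrate, and use $|\dot u|\leq a+\eta$.

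(b) Let $|\nabla p|\geq c_1>0$ outside the $\epsilon/2$-neighborhood $U$ of $\CRIT(p)$, and let $\eta_0\leq c_1/2$. Outside $U$ we have $\frac{d}{dt}p(u)\leq-a^2/2\leq-c_1|\dot u|/3$. So whenever $\DIST(u(t),\CRIT(p))\geq\epsilon$, the curve later reaches $U$, and $p$ drops by at least $c_1\epsilon/6$ on the way. Cut the range of $p$ into intervals shorter than $c_1\epsilon/6$ by finitely many regular values. If $\eta_0$ is small, $p(u(t))$ crosses these values only downwards. It therefore stays in one interval for large $t$, and no such drop can occur any more.
\end{proof}

\begin{lemma}\label{lem_pos}
Assume \textup{(A)}. The points whose trajectories satisfy $r(t)\to0$ and $\liminf_{t\to\infty}p(u(t))>0$ form a null set.
\end{lemma}

\begin{proof}
On such a trajectory $r$ decays exponentially, by~\eqref{blow}. Lemma~\ref{lem_u}(a) shows that it converges to a rest point $(0,u_*)$ with $p(u_*)>0$. By a countable covering, it suffices to find a neighborhood of each such rest point in which only a null set is trapped.

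If $u_*$ has positive index, use Lemma~\ref{lemA1}. Otherwise the linearization has real non-positive spectrum. Its generalized kernel equals its kernel $\{0\}\times\ker\nabla^2p(u_*)$, which is tangent to the invariant hypersurface $\{r=0\}$. If the flow of $-\nabla p$ traps $u$ in $\{p>p(u_*)/2\}$, then the ray through $u$ lies in the stable set of $P$. By (A), such $u$ form a null subset of $\Sph$. Now use Lemma~\ref{lemA2}.
\end{proof}

\begin{remark}\label{rmk_an}
If $f$ and $g$ are real-analytic, then $u(t)$ converges along every trajectory tending to $x_0$~\cite{KMP}. Lemmas~\ref{lem_pos} and~\ref{lemA1} then show that (A) and (B) already make $W^s(x_0)$ null.
\end{remark}

\subsection{Dilating components}

A trajectory may wander near a component of $Z$ forever, so a local argument is not enough there. We play the growth of volume against the slowness of the motion.

\begin{lemma}\label{lem_zero}
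Let $K$ be a dilating component of $Z$. For small $\epsilon>0$, the set $\Gamma$ of points trapped in $\Omega_\epsilon=\{ru:0<r<\epsilon,\ \DIST(u,K)<\epsilon\}$ is null.
\end{lemma}

\begin{proof}
We work in the Cartesian coordinates $x$.

\medskip\noindent\textbf{Step 1.} \emph{A gap for $H$.}
Let $\lambda_1\leq\dots\leq\lambda_d$ be the eigenvalues of $H$ on $K$, and $\lambda_{d+1}=+\infty$. By~\eqref{hess} they are the $\mu_i$ together with one zero. We claim that for some $j$,
\[
\lambda_j<\lambda_{j+1},\qquad\lambda_1+\dots+\lambda_j\leq-c<0\qquad\text{on }K.
\]
If $K$ is a point, let $j$ be its index. Otherwise, with $m$ as in~\eqref{dil}, the disjoint closed sets $\{\mu_m\geq0\}$ and $\{\mu_{m+1}\leq0\}$ cover $K$ by Remark~\ref{rmk}(ii). So one of them is all of $K$. Take $j=m+1$ in the first case and $j=m$ in the second.

The sum $E(u)$ of the eigenspaces of $\lambda_1,\dots,\lambda_j$ depends continuously on $u\in K$. Set
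\[
\mathcal C(u)=\{v+v':v\in E(u),\ v'\perp E(u),\ |v'|\leq|v|\}.
\]

\medskip\noindent\textbf{Step 2.} \emph{Choice of constants.}
Given $\sigma\in(0,\frac12)$, divide each shell $\{2^{-i-1}\leq|x|<2^{-i}\}$ into \emph{cells} by a cubical grid of mesh $\sigma2^{-i}$. A cell $Q'$ \emph{follows} $Q$ if $|y-x|\leq\sigma|x|$ for some $x\in Q$, $y\in Q'$. At most $N_0$ cells follow a given one, where $N_0$ depends only on $d$.

For $T>0$ the map $e^{-TH(u)}$ sends $\mathcal C(u)\setminus\{0\}$ into the interior of $\mathcal C(u)$. It multiplies volume in each $j$-plane contained in $\mathcal C(u)$ by at least $2^{-j/2}e^{cT}$, as one sees by projecting to $E(u)$. Fix $T$ so that this factor exceeds $2N_0$. By compactness there is $\eta>0$ with the following property.
\begin{itemize}
\item[$(*)$] If $u,u'\in K$, $|u-u'|\leq\eta$ and $\|L-e^{-TH(u)}\|\leq\eta$, then $L\,\mathcal C(u)\subset\mathcal C(u')$, and $L$ multiplies volume in each $j$-plane of $\mathcal C(u)$ by at least $2N_0$.
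\end{itemize}

Let $F$ be the time-$T$ map of $V$. By~\eqref{taylor}, the fields $\delta^{-1}V(\delta\,\cdot)$ converge to $-|x|^{2-k}\nabla P$ in $C^1_{\rm loc}(\R^d\setminus\{0\})$ as $\delta\to0$. The limit vanishes on $K$, where its derivative is $-H$. Therefore, uniformly in $u\in K$,
\begin{equation}\label{slow}
\frac{|F(x)-x|}{|x|}\to0,\qquad DF(x)\to e^{-TH(u)}\qquad\text{as }x\to0,\ \frac{x}{|x|}\to u.
\end{equation}
For each cell $Q$ meeting $\Omega_\sigma$ pick $u_Q\in K$ within distance $\sigma$ of the direction of some point of $Q$. Fix $\sigma$ so small that $\|DF-e^{-TH(u_Q)}\|\leq\eta$ on the convex hull of each such $Q$, and $|u_Q-u_{Q'}|\leq\eta$ whenever one such cell follows another. Finally, use~\eqref{slow} to fix $\epsilon<\sigma$ such that $|F(x)-x|\leq\sigma|x|$ on $\Omega_\epsilon$.

\medskip\noindent\textbf{Step 3.} \emph{Counting.}
Let $Q_0$ be a cell meeting $\Omega_\epsilon$, and let $\Pi$ be an affine $j$-plane parallel to $E(u_{Q_0})$. Sort the points $x\in\Gamma\cap Q_0\cap\Pi$ according to the cells $Q_1,\dots,Q_l$ containing $F(x),\dots,F^l(x)$. There are at most $N_0^l$ classes. Let $S$ be one of them.

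For $x,y\in Q_i$ we have $F(x)-F(y)=L(x-y)$, where $L$ is the mean of $DF$ over the segment from $y$ to $x$. By $(*)$ and induction, all differences of points of $F^l(S)$ lie in $\mathcal C(u_{Q_l})$. Thus $F^l(S)$ is a $1$-Lipschitz graph over a subset of the unit ball of $E(u_{Q_l})$. Its Hausdorff measure $\mathcal H^j$ is bounded by a constant $C$ depending only on $j$.

On the other hand, $F^l$ is injective, and $(*)$ applied to $DF$ together with the area formula gives $\mathcal H^j(F^l(S))\geq(2N_0)^l\,\mathcal H^j(S)$. Summing over the classes yields $\mathcal H^j(\Gamma\cap Q_0\cap\Pi)\leq C2^{-l}$ for every $l$. By Fubini's theorem $\Gamma\cap Q_0$ is null, and there are countably many cells.
\end{proof}

\subsection{Completing the proof}

Choose $\epsilon$ so small that the $\epsilon$-neighborhoods of the components of $\CRIT(p)$ are disjoint, that $|p|$ is bounded away from zero on those belonging to non-zero critical values, and that Lemma~\ref{lem_zero} holds for all components of $Z$. Let $R<\epsilon$ be small, and consider a point $x\neq0$ trapped in $B_R$. By~\eqref{blow} and Lemma~\ref{lem_u}(b), $u(t)$ eventually stays within $\epsilon$ of a single component $K$ of $\CRIT(p)$.

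If $p<0$ on $K$, then $r$ eventually grows exponentially, which is impossible. If $p>0$ on $K$, then $r\to0$ and $x$ lies in the null set of Lemma~\ref{lem_pos}. If $p=0$ on $K$, then at some integer time the trajectory lies in the null set of Lemma~\ref{lem_zero}. This proves Theorem~\ref{thm_null}.\qed

\section{Proof of Theorem~\ref{thm_trap}}

Assume (B), let $K$ be a component of $Z$ that is not dilating, and put $n=d-1$. For $k=2$ the index would be constant on $K$. Hence $k\geq3$, by Remark~\ref{rmk}(i).

\subsection{A loop of eigenframes}

\begin{lemma}\label{lem_loop}
There are smooth $1$-periodic maps $u:\R\to K$, $e_1,\dots,e_n:\R\to\R^d$, $\ell_1,\dots,\ell_n:\R\to\R$ and $b:\R\to[0,\infty)$ such that $(u,e_1,\dots,e_n)$ is orthonormal and, for every $i$,
\[
H(u)e_i=\ell_ie_i,\qquad\int_0^1b\,\ell_i\geq0,\qquad\int_0^1b\,\ell_i^2>0 .
\]
\end{lemma}

\begin{proof}
Let $m\leq n$ be the least index with $\mu_m<\mu_{m+1}$ on all of $K$. Since $K$ is not dilating, $\mu_1+\dots+\mu_m\geq0$ at some $u_*\in K$. As $\mu_1<0$, this gives $\mu_i(u_*)>0$ for $i\geq m$.

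Let $\mathcal F$ be the compact semialgebraic set of orthonormal frames $(u,e_1,\dots,e_n)$ such that $u\in K$ and each $e_i$ is an eigenvector of $H(u)$. Let $\mathcal G$ be its quotient by the sign changes of the $e_i$. Let $\mathcal G_0\subset\mathcal G$ be the closed subset on which $e_i$ has eigenvalue $\mu_i(u)$ for all $i$. The fibers of the surjection $\mathcal G_0\to K$ are products of real flag manifolds, hence connected. Since $\mathcal G_0$ is compact and $K$ is connected, $\mathcal G_0$ is connected.

For each $i<m$ we have $\mu_i=\mu_{i+1}$ somewhere on $K$. So exchanging $e_i$ and $e_{i+1}$ maps $\mathcal G_0$ to a set that meets $\mathcal G_0$. Consequently the component $\mathcal G_1$ of $\mathcal G$ containing $\mathcal G_0$ is invariant under all permutations of $e_1,\dots,e_m$. Some component of $\mathcal F$ maps onto $\mathcal G_1$. It contains $m$ frames over $u_*$ whose first $m$ eigenvalues are the $m$ cyclic shifts of $(\mu_1(u_*),\dots,\mu_m(u_*))$, and whose remaining eigenvalues are $\mu_{m+1}(u_*),\dots,\mu_n(u_*)$.

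Join these frames cyclically by semialgebraic paths in $\mathcal F$. The resulting loop is analytic outside finitely many parameter values, where it has one-sided convergent Puiseux expansions. A reparametrization that approaches these values like $e^{-1/|t|}$ makes it smooth, with all derivatives vanishing there. Let the loop rest for an interval of time at each of the $m$ frames. Let $b$ be supported in these intervals, with integral $1$ over each. For $i\leq m$ the two integrals in the statement are $\sum_{j\leq m}\mu_j(u_*)\geq0$ and $\sum_{j\leq m}\mu_j(u_*)^2>0$. For $i>m$ we have $\ell_i=\mu_i(u_*)>0$ on the support of $b$.
\end{proof}

\subsection{Tubular coordinates}

Let $\alpha=\frac1{4(k-2)}\leq\frac14$. For $s\geq1$ define
\[
\gamma(s)=s^{-\alpha}u(s),\qquad \tau=\gamma'/|\gamma'|.
\]
All derivatives of $\gamma$ are bounded, and
\begin{equation}\label{gam}
|\gamma'|\geq\alpha s^{-\alpha-1}\geq\alpha s^{-5/4},\qquad\langle\gamma,\tau\rangle\leq-cs^{-5/4}.
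\end{equation}
Since $\nabla P(\gamma)\equiv0$, both $u$ and $\tau$ lie in $\ker H(u)$. Hence the reflection in $(\tau-u)^\perp$, which exchanges $u$ and $\tau$, commutes with $H(u)$. It takes $(e_i)$ to an orthonormal basis $(E_i)$ of $\tau^\perp$ with $H(u)E_i=\ell_iE_i$. As $|\tau-u|\geq\sqrt2$, the $l$-th derivatives of $\tau$ and $E_i$ are $O(s^{5l/4})$.

For large $s_0$ we claim that
\[
x=\gamma(s)+v,\qquad v=\sum_iz_iE_i(s),\qquad s>s_0,\quad|z|<s^{-6},
\]
defines coordinates $(s,z)$ on an open tube. Up to sign, the Jacobian is $h=|\gamma'|+\sum_iz_i\langle E_i',\tau\rangle$, which lies between $\frac12|\gamma'|$ and $2|\gamma'|$.

To check injectivity, suppose that $x$ has two preimages, with parameters $s<\tilde s$. Then $s^{-\alpha}-\tilde s^{-\alpha}\leq2s^{-6}$, so $\tilde s-s=O(s^{-4})$ and $|\gamma-x|=O(s^{-4})$ on $[s,\tilde s]$. The function $|\gamma-x|^2$ is critical at both ends of this interval. But its second derivative $2|\gamma'|^2+2\langle\gamma-x,\gamma''\rangle$ is positive there by~\eqref{gam}. This contradiction proves the claim.

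With the skew-symmetric matrix $\Theta_{ij}=\langle E_i',E_j\rangle$ we have
\begin{equation}\label{grads}
\nabla s=\tau/h,\qquad\nabla z_i=E_i+(\Theta z)_i\nabla s,\qquad\nabla|z|^2=2v .
\end{equation}
On the tube $|x|\sim s^{-\alpha}$. By~\eqref{grads} and induction, each derivative of $s$ and $z$ with respect to $x$ is bounded by a power of $1/|x|$.

\subsection{The function}

Let $S(s)$ be the symmetric matrix that agrees with $\Theta(s)$ on and below the diagonal. Then $\Theta-S$ is strictly upper triangular. Define
\[
\nu(s)=\frac{s^{-1/4}e^{-\sqrt s}}{b(s)+1/s},\qquad\Phi(s)=\int_s^\infty\nu\,|\gamma'|^2 .
\]
The function $\nu$ will be the speed $\dot s$ along $\gamma$. It is chosen so that most of the time is spent on the support of $b$.

Let $\chi_0$ be smooth and non-increasing, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. On a small punctured ball about $0$, let $\chi=\chi_0(s^{12}|z|^2)$ in the tube and $\chi=0$ outside. Set
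\[
q=|x|^2+\chi\cdot\big(|\gamma(s)|^2-|x|^2\big),\qquad\sigma=q^{-1/(2\alpha)}.
\]
Then $\sigma=s$ where $\chi=1$, and $\sigma\sim|x|^{-1/\alpha}$ as $x\to0$. Our function is $f=\hat P+w$, where
\begin{equation}\label{deff}
\hat P=P+\tfrac12|\nabla P|^2,\qquad w=\Phi(\sigma)+\tfrac12\chi\,\nu(\sigma)\langle S(s)z,z\rangle .
\end{equation}
Each derivative of $\nu$ and $\Phi$ at $\sigma$ is $O(e^{-\sqrt\sigma/2})$. Each derivative of the other ingredients is bounded by a power of $1/|x|$. So $w$ extends smoothly to the origin and vanishes there to infinite order. Since $2k-2>k$, this proves (a).

The term $\frac12|\nabla P|^2$ is there for the borderline case $\int b\,\ell_i=0$, which is the one occurring in Proposition~\ref{lnn}(b).

\subsection{Controlling trajectories}

We prove (b). Along $\gamma$ the gradient of $\hat P$ vanishes, and its Hessian is $H(\gamma)+H(\gamma)^2$, where $H(\gamma)=s^{-1/4}H(u)$. So $E_i$ is an eigenvector of this Hessian with eigenvalue
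\[
a_i=s^{-1/4}\ell_i+s^{-1/2}\ell_i^2 .
\]
Consider the region $s\geq s_1$, $|z|\leq e^{-2\sqrt s}$, with $s_1$ large. There $\chi=1$ and $\sigma=s$. Write $O^*$ for a bound that holds up to a constant times a power of $s$. By~\eqref{grads} and~\eqref{deff},
\[
\nabla f=-\frac{\nu|\gamma'|^2}{h}\,\tau+\sum_i\big(a_iz_i+\nu(Sz)_i\big)E_i+O^*(|z|^2).
\]
Using~\eqref{grads} again, the gradient flow becomes
\[
\dot s=\nu+O^*(|z|),\qquad\dot z=-\mathrm{diag}(a_i)z+\nu(\Theta-S)z+O^*(|z|^2).
\]
In our region $\dot s\geq\nu/2$, so $s$ can serve as time. We get
\begin{equation}\label{zeq}
\frac{dz}{ds}=\big(-\mathrm{diag}(\delta_i)+\Theta-S\big)z+O\big(e^{3\sqrt s}|z|^2\big),
\end{equation}
where
\[
\delta_i=a_i/\nu=e^{\sqrt s}\,(b+1/s)\,(\ell_i+s^{-1/4}\ell_i^2).
\]

Let $c_0=\min_i\int_0^1b\,\ell_i^2>0$ and
\[
J(s)=c_0\int_1^st^{-1/4}e^{\sqrt t}\,dt\ \sim\ 2c_0\,s^{1/4}e^{\sqrt s}.
\]
If $\zeta$ is continuous and periodic with mean zero, and $\omega$ is smooth, positive and increasing, then integration by parts gives $|\int_t^s\zeta\omega|\leq C\omega(s)$. Apply this to $b\ell_i$ and $b\ell_i^2$ minus their means, with $\omega=e^{\sqrt s}$ and $\omega=s^{-1/4}e^{\sqrt s}$ respectively. The terms of $\delta_i$ with the factor $1/s$ have integral $O(e^{\sqrt s})$. Lemma~\ref{lem_loop} therefore yields
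\begin{equation}\label{avg}
\int_t^s\delta_i\geq J(s)-J(t)-Ce^{\sqrt s},\qquad1\leq t\leq s.
\end{equation}

Let $\Lambda(s,t)$ be the propagator of the linear part of~\eqref{zeq}. This system is triangular. So each entry of $\Lambda$ is a finite sum of iterated integrals, whose integrands are products of at most $n-1$ entries of $\Theta-S$ and at most $n$ factors $\exp(-\int\delta_i)$, taken over intervals that partition $[t,s]$. By~\eqref{avg}, and because $e^{\sqrt s}=o(J(s))$,
\[
\|\Lambda(s,t)\|\leq\exp\big(J(t)-J(s)+Ce^{\sqrt s}\big)\leq C_1\exp\big(J(t)-\tfrac23J(s)\big).
\]

For a solution of~\eqref{zeq} put $y(s)=\sup_{s_1\leq t\leq s}e^{2J(t)/3}|z(t)|$. As long as the solution stays in our region, variation of constants gives
\[
y(s)\leq C_1e^{J(s_1)}|z(s_1)|+C_2\,y(s)^2,\qquad C_2=C\int_1^\infty e^{3\sqrt t-J(t)/3}\,dt<\infty .
\]
If $|z(s_1)|$ is small, continuity forces $y(s)\leq2C_1e^{J(s_1)}|z(s_1)|$, and the solution never reaches $|z|=e^{-2\sqrt s}$. Since $\dot s\geq\nu(s)/2>0$, we get $s\to\infty$, that is, $x\to0$. Thus $W^s(0)$ contains an open disk in the hypersurface $\{s=s_1\}$, which is transverse to the flow. This proves (b).

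\subsection{Completing the proof}

We have $f=\Phi>0$ along $\gamma$, and $P$ takes negative values because $\mu_1<0$ on $K$. So $0$ is a saddle point. To see that it is an isolated critical point, we first show that near $0$
\begin{equation}\label{qest}
|\nabla q|\leq C,\qquad\langle x,\nabla q\rangle\geq c\,\sigma^{-5/2}.
\end{equation}
This is clear outside the tube. Inside, $\sigma\sim s$ and
\[
\nabla q=2(1-\chi)x+2\chi\frac{|\gamma'|}{h}\langle\gamma,\tau\rangle\tau+\big(|\gamma|^2-|x|^2\big)\nabla\chi,
\]
where
\[
|\gamma|^2-|x|^2=-2\langle v,x\rangle+|v|^2,\qquad\nabla\chi=\chi_0'\cdot\big(2s^{12}v+O(s^{1/4})\big).
\]
This gives the first bound. Since $\langle x,\tau\rangle=\langle\gamma,\tau\rangle$, we also get
\[
\langle x,\nabla q\rangle\geq2(1-\chi)|x|^2+\chi\langle\gamma,\tau\rangle^2-4\chi_0'\,s^{12}\langle v,x\rangle^2-Cs^{-5}.
\]
The second bound now follows from $\chi_0'\leq0$ and~\eqref{gam}.

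We have $\nabla\sigma=-\frac1{2\alpha}\sigma^{1+2\alpha}\nabla q$, $|\nu'|\leq Cs\nu$, $S=O(s^{5/4})$ and $S'=O(s^{5/2})$. Hence the second summand of $w$ has gradient $O(\sigma^{-4}\nu(\sigma))$. Estimating the first summand by~\eqref{gam} and~\eqref{qest}, we obtain near $0$
\begin{equation}\label{west}
\langle x,\nabla w\rangle\geq c\,\sigma^{-7/2}\nu(\sigma),\qquad|\nabla w|\leq C\sigma^{3/2}\nu(\sigma).
\end{equation}
Moreover $\nabla\hat P=(I+H)\nabla P$ and $\langle x,\nabla\hat P\rangle=kP+(k-1)|\nabla P|^2$. By the \L{}ojasiewicz inequality for $P$, there is $\beta>1$ with $|\langle x,\nabla\hat P\rangle|\leq C|\nabla\hat P|^\beta$ near $0$. At a critical point $x\neq0$ of $f$ we have $\nabla\hat P=-\nabla w$, so~\eqref{west} gives
\[
c\,\sigma^{-7/2}\nu(\sigma)\leq C\big(\sigma^{3/2}\nu(\sigma)\big)^\beta .
\]
This fails for large $\sigma$, because $\nu$ decays faster than any power. Shrinking the ball gives (c). It preserves (b), since $s_1$ may be taken arbitrarily large.\qed

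\section{Proof of Theorem~\ref{thm_size}}

\subsection{The upper bound}

Assume (A) and (B). We return to the flow~\eqref{blow} and measure sets by $\mathfrak m=dr\,du$, which dominates a positive multiple of the Riemannian volume near $x_0$. Let $C_0$ bound the absolute value of the $\mathfrak m$-divergence of $V$ near $\{r=0\}$.

Put $W=W^s(x_0)\setminus\{x_0\}$. On $W$ we have $f>0$, hence $p(u)\geq-Cr$ and $\dot r\leq Cr^2$. So a trajectory starting in $W\cap B_R$ stays in $B_{2R}$ up to time $T=c/R$. By Lemma~\ref{lem_u}(a), the length of $u$ on $[0,T]$ is at most a constant $C_1$ independent of $R$.

Fix $a>0$ such that $p$ has no critical value in $(0,a]$. While $r$ is small, trajectories cannot leave $\{p\leq a\}$. We first estimate the set
\[
W_R=W\cap B_R\cap\{p(u)\leq a\}.
\]
Every point of $\{0\}\times\{p\leq a\}$ has a neighborhood satisfying the conclusion of Lemma~\ref{lemA1}. This is trivial where $V\neq0$. At a rest point the linearization has a positive eigenvalue, namely $-kp$ if $p<0$ and $-\mu_1$ if $p=0$. Take a finite subcover, with common constants $C_2,c_2$. There is $\delta>0$ such that any piece of trajectory in $\{0<r<\delta,\ p\leq a\}$ along which $u$ has length at most $\delta$ lies in one member of the cover.

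Fix an integer $l>C_1/\delta$ and a number $\lambda$ with $c_2(\lambda-1)\geq C_0+1$. Put $t_i=\lambda^{-i}T$. For every point of $W_R$ there is $i\in\{1,\dots,l\}$ such that $u$ has length at most $\delta$ on $[t_i,\lambda t_i]$. Pulling back by the time-$t_i$ map gives
\begin{equation}\label{WR}
\mathfrak m(W_R)\leq C\sum_{i=1}^le^{C_0t_i}e^{-c_2(\lambda-1)t_i}\leq Ce^{-t_l}=Ce^{-c/R}.
\end{equation}

Now consider a point of $W\cap B_R$ with $p(u)>a$. As long as $p>a$ we have $\dot r\leq-ar$. The points for which this lasts forever form a null set, by Lemma~\ref{lem_pos}. If $p$ reaches $a$ at a time in $(i-1,i]$, then at time $i$ the trajectory lies in $W_{R_i}$, where $R_i=2Re^{-a(i-1)}$. By~\eqref{WR}, for small $R$,
\[
\mathfrak m(W\cap B_R)\leq Ce^{-c/R}+C\sum_{i\geq1}e^{C_0i}e^{-c/R_i}\leq C'e^{-c/(2R)} .
\]

\subsection{The lower bound}

If (A) fails, take $f=P$. Its stable set is a cone of positive measure, so it meets $B_R$ in a set of volume $cR^d$.

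If (B) fails, rotate so that $u=(1,0,\dots,0)\in Z$ has $\mu_1(u)\geq0$. Write $x=(s,y)\in\R\times\R^{d-1}$. Then $P$ equals $\frac12s^{k-2}\langle\nabla^2p(u)y,y\rangle$ plus terms of degree at least $3$ in $y$. Take
\[
f=P+s^{k+1}+\kappa s^{k-1}|y|^2 .
\]
On the horn $\{0<s<s_0,\ |y|\leq s^2\}$, with $s_0$ small depending on $\kappa$, we have
\[
ks^k\leq\partial_sf\leq(k+2)s^k,\qquad\langle\partial_yf,y\rangle\geq(2\kappa-C)s^{k-1}|y|^2,
\]
where $C$ depends only on $P$. If $2\kappa>C+2(k+2)$, then $|y|/s^2$ strictly decreases along the gradient flow in the horn, wherever $y\neq0$. So the horn is forward invariant, and $s\to0$ on it. It meets $B_R$ in a set of volume at least $cR^{2d-1}$.\qed

\appendix

\section{Trapped sets near a rest point}

Let $V$ be a smooth vector field near $0\in\R^d$ with $V(0)=0$. The two lemmas below are forms of classical results; see~\cite{SSTC}. The first is the cone estimate behind the center-stable manifold theorem. The second rests on the $C^1$ regularity of the strong stable foliation.

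\begin{lemma}\label{lemA1}
If $DV(0)$ has an eigenvalue with positive real part, then there are a neighborhood $U$ of $0$ and $C,c>0$ such that, for all $T\geq0$, the points whose trajectories stay in $U$ during $[0,T]$ form a set of measure at most $Ce^{-cT}$. In particular, only a null set is trapped in $U$.
\end{lemma}

\begin{proof}
Let $L=e^{DV(0)}$. Choose an invariant splitting $E_1\oplus E_2$ with $E_2\neq0$, and norms such that $\|Lv_1\|\leq\theta\|v_1\|$ on $E_1$ and $\|Lv_2\|\geq\mu\|v_2\|$ on $E_2$, where $1<\theta<\mu$. Give $\R^d$ the maximum of these norms. On a small ball $U$ the time-one map $F$ satisfies $\mathrm{Lip}(F-L)\leq\eta$ with $\theta+\eta<\mu-\eta$. If $x,y\in U$ and $\|(x-y)_1\|\leq\|(x-y)_2\|$, then $F(x)-F(y)$ satisfies the same inequality and has norm at least $(\mu-\eta)\|x-y\|$. So the set in question meets each translate of $E_2$ in a set of diameter at most $C(\mu-\eta)^{-T}$. Apply Fubini's theorem.
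\end{proof}

\begin{lemma}\label{lemA2}
Suppose that $DV(0)$ has real non-positive spectrum and that its generalized kernel equals its kernel. Let $\Sigma$ be an invariant hypersurface through $0$ with $\ker DV(0)\subset T_0\Sigma$. Assume that the points of $\Sigma$ trapped in some neighborhood $U_0$ of $0$ form a null subset of $\Sigma$. Then $0$ has a neighborhood in which only a null subset of $\R^d$ is trapped.
\end{lemma}

\begin{proof}
The assumption excludes a sink, so the kernel is non-trivial. By the center manifold theorem there is a locally invariant $C^3$ manifold tangent to it at $0$. Straightening this manifold gives coordinates in which
\[
\dot y=A(y,z),\qquad\dot z=Lz+B(y,z),\qquad B(y,0)=0 .
\]
Here $\langle Lz,z\rangle\leq-2\mu|z|^2$ for some $\mu>0$, and $A,B$ are $C^2$ and vanish at $0$ together with their first derivatives. After multiplication by a cut-off function equal to $1$ near $0$, we may assume that $A,B$ have compact support and $\|DA\|,\|DB\|\leq\eta<\mu/4$.

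Let $\phi^t=(y_t,z_t)$ be the flow of this system, and $\phi_0^t$ the flow of $A(y,0)$. For $t\geq0$ and $|z|\leq1$, Gronwall's inequality gives
\[
|z_t|\leq e^{-\mu t}|z|,\qquad\|D\phi^t\|+\|D\phi_0^{-t}\|+\|D^2\phi_0^{-t}\|\leq Ce^{2\eta t}.
\]
Since $\|\partial_yB\|\leq C|z|$, it also gives $\|Dz_t\|\leq Ce^{(2\eta-\mu)t}$. The maps $\pi_t=\phi_0^{-t}\circ y_t$ satisfy
\[
\partial_t\pi_t=D\phi_0^{-t}(y_t)\big[A(y_t,z_t)-A(y_t,0)\big],
\]
and the right side has $C^1$ norm $O(e^{(4\eta-\mu)t})$. So $\pi_t$ converges in $C^1$ to a map $\pi$ with $\pi\circ\phi^t=\phi_0^t\circ\pi$ and $D\pi(0)(y,z)=y$.

Thus $(\pi,z)$ is a $C^1$ chart near $0$. In this chart take a small box $U_1=\{|\pi|<\epsilon,\ |z|<\epsilon\}\subset U_0$ on which the cut-off equals $1$ and $\pi|_\Sigma$ is a submersion. Let $\mathcal T$ be the set trapped in $\{|y|<\epsilon\}$ by $\phi_0^t$. Since $|z|$ does not increase, the set trapped in $U_1$ is exactly $U_1\cap\pi^{-1}(\mathcal T)$. By assumption its intersection with $\Sigma$ is null in $\Sigma$. Hence $\mathcal T$ meets the open set $O=\pi(\Sigma\cap U_1)$ in a null set. The neighborhood $U_1\cap\pi^{-1}(O)$ has the required property.
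\end{proof}

\end{document}
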